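# Few-Step Generation Needs More Than Denoising: A Tight $\sqrt d$ Barrier for Every Forward Process

Claude

*Autonomous unpublished manuscript*

## Abstract

Consistency models produce a sample in one or a few network evaluations. To do so, they replace plain denoising by a loss that compares two evaluations of the network. We ask whether a better forward process, prediction target or sampler could make this unnecessary, and prove that in the worst case it cannot. Call a training objective *one-point* if it scores the network at a single corrupted data point. In an oracle model where a network may contain $M$ calls to an accurate score and $M$ trained bits, every one-point objective needs $\Omega(\sqrt d/\log^2M)$ sequential steps before a small loss guarantees nontrivial accuracy in total variation. The bound holds for bounded data, arbitrary corruptions, arbitrary bounded losses and parallel samplers. Gaussian diffusion attains it up to logarithms, and is therefore optimal among all forward processes. In contrast, we give a consistency objective, with two network inputs and no teacher, for which one step and polynomial $M$ suffice for every bounded distribution. We also show that a one-point least-squares objective achieves one step if the cost of the network is unlimited, so the restriction on cost cannot be dropped.

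## 1 Introduction

Diffusion and flow matching models (Ho et al., 2020; Song et al., 2021; Lipman et al., 2023) are trained by corrupting a data point and asking a network to predict something about the original. Autoregressive and masked models follow the same recipe. Training is a fixed regression problem, but generation takes many sequential evaluations of the network.

Consistency models (Song et al., 2023; Kim et al., 2024) need far fewer evaluations. Their regression target is computed by another network evaluation, which makes training more delicate. Jain et al. (2025) asked what the essential advantage of these models is. They bounded the number of steps of a multi-step sampler by $O(L\log(d/\varepsilon))$ when the score estimate is $L$-Lipschitz.

An upper bound does not show that consistency is responsible for the gain. A consistency function integrates the score over a time interval, so one step hides many score evaluations. A fair comparison must give denoising models equally powerful networks and a free choice of corruption and target. The lower bounds we know of fix both the corruption and the target. This leaves the following question.

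> *Can any forward process, trained by plain regression with a polynomially larger network, generate in a few steps? Or does a consistency loss achieve something that no denoising loss can?*

We show that the second alternative holds. The step complexity is decided by whether the loss looks at the network at one input or at two.

| Training objective | Cost of the network, in score calls | Steps for worst-case bounded data |
|---|---|---|
| best one-point objective | polynomial | $\tilde\Theta(\sqrt d)$ |
| a two-point consistency objective | polynomial | $1$ |
| best one-point objective | unlimited | $1$ |

Our contributions are the following.

- We prove an $\Omega(\sqrt d/\log^2M)$ lower bound for all one-point objectives (Theorem 3.1). It covers Gaussian, non-Gaussian and discrete noise, latent encoders, higher-order targets and minibatch couplings. The objective and the sampler may both be tuned to the data. For a constant number of steps it forces $M\ge\exp(\Omega(d^{1/4}))$.
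- We give a two-point objective whose near-minimizers are all one-step generators, with no smoothness assumption on the data or the network (Theorem 3.3).
- We show that the barrier is not information-theoretic: one evaluation of an accurate least-squares regressor can sample any bounded distribution (Theorem 3.4).

### 1.1 Related Work

**Upper bounds for diffusion samplers.** Under $L^2$ score accuracy alone, Chen et al. (2023) gave polynomial step bounds. Benton et al. (2024) and Chen et al. (2026a) obtained nearly linear dependence on $d$. Wang and Zhang (2026) and Chen et al. (2026b) recently reached $\tilde O(\sqrt d)$ evaluations.

**Lower bounds.** The closest work is that of Xun and Price (2026). They show that $\tilde\Omega(\sqrt d)$ queries to approximate Gaussian scores are necessary, by hiding the rate of a random code. Chen et al. (2026b) extend their own such bounds to algorithms with preprocessing. Kou and Wang (2026) prove that $\tilde\Omega(d^{1/3})$ parallel rounds are needed for smooth near-isotropic targets, and $\Omega(d)$ for unsmoothed, exponentially ill-conditioned boxes. Chen and Wang (2026) separate masked diffusion from uniform and Gaussian diffusion, so the forward process does matter. Each of these bounds concerns a particular corruption. Ours holds for all corruptions, counts parallel rounds, and lets a single step contain polynomially many adaptive score calls.

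**Consistency model analysis.** Lyu et al. (2024), Chen et al. (2025), Jain et al. (2025), Boffi et al. (2025) and Spagnoletti et al. (2026) bound sampling error in terms of the accuracy or stability of a consistency function or flow map. Theorem 3.3 uses the telescoping argument common in this literature. It applies that argument to a stochastic chain whose random seeds are inputs of the network, an idea also used to distill autoregressive models (Liu et al., 2025).

**Techniques.** We borrow the hidden-rate idea from Xun and Price (2026), and round-by-round exposure from Karp et al. (1988) and Anari et al. (2024). Our encoder combines secret sharing (Shamir, 1979) with soft covering as used for wiretap channels (Wyner, 1975; Han and Verdú, 1993). Trained parameters are handled by the multi-instance method (Impagliazzo and Kabanets, 2010; Chung et al., 2020). Theorem 3.4 adapts sampling by hashing (Jerrum et al., 1986; Impagliazzo and Levin, 1990).

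## 2 Preliminaries, Setup and Assumptions

We first recall the diffusion setting. We then define objectives, networks and samplers.

**Diffusion Models.** For a data distribution $p$ on $\mathbb R^d$, let $p_\sigma=p*\mathcal N(0,\sigma^2I_d)$ and $s_\sigma=\nabla\log p_\sigma$. Up to scaling, $p_\sigma$ is the Ornstein–Uhlenbeck marginal at the time $t$ with $\sigma^2=e^{2t}-1$. With $x\sim p$ and $z\sim\mathcal N(0,I_d)$, the denoiser is
$$m_\sigma(y)=\mathbb E[x\mid x+\sigma z=y]=y+\sigma^2s_\sigma(y).$$
We fix an early stopping level $\gamma\in(0,1/2)$ and aim to sample $p_\gamma$.

**Assumption 1.** The data distribution is supported on $[-1,1]^d$.

**Assumption 2.** A score estimate $\hat s$, called the *teacher*, satisfies $\sigma^2\,\mathbb E_{p_\sigma}\|\hat s_\sigma-s_\sigma\|^2\le\varepsilon_{score}^2$ for all $\sigma>0$.

**Training objectives.** A *one-point objective* consists of a corruption kernel $Q$, a batch size $B$ and a loss $\ell$ with values in $[0,1]$. It assigns to a function $g$ the value
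$$\mathcal L_p(g)=\mathbb E\,\ell\big(x^1,\dots,x^B,u,g(u)\big),\qquad x^1,\dots,x^B\overset{\rm iid}\sim p,\quad u\sim Q(\cdot\mid x^1).\tag{1}$$
The input and output spaces of $g$ are arbitrary standard Borel spaces. A time index can be part of $u$, and further randomness can be averaged into $\ell$. The *excess loss* of $g$ is $\mathcal L_p(g)$ minus the infimum of $\mathcal L_p$ over all measurable functions.

Denoising has $B=1$, $u=(\sigma,x+\sigma z)$ and $\ell=\|x-g(u)\|^2/(4d)$, with $g$ valued in the cube. Noise and velocity prediction are reparametrizations of it. Masked-token prediction, next-token prediction, blind denoising and prediction of posterior moments also have the form (1), after the loss is clipped and rescaled.

So does flow matching with minibatch optimal transport (Pooladian et al., 2023). By exchangeability, its expected loss is $B$ times that of an independent data–noise pair, weighted by the indicator that the batch matches this pair.

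A *two-point objective* draws $(u,u')\sim Q(\cdot\mid x)$ and has the value $\mathbb E\,\ell(x,u,u',g(u),g(u'))$. Consistency training is an example. Neither kind of objective calls the teacher.

### 2.1 Multi-step Sampling with a Trained Network

We measure the size of a network against that of the diffusion model. A *network of cost $M$* is a deterministic procedure that computes $g(u)$ with at most $M$ adaptive calls to the teacher. All other computation is free.

A *$K$-step sampler* is any algorithm of the following form.

> **Algorithm 1: $K$-Step Generation**
> 1. Draw random coins.
> 2. For $k=1,\dots,K$, use the coins and the earlier answers to choose a set of inputs, and evaluate $g$ on all of them.
> 3. Output a point of $\mathbb R^d$ computed from the coins and the answers.

Trained parameters are modeled by a choice from a list. An *$M$-library* contains at most $2^M$ objectives, each of batch size at most $M$. For each objective it contains between $1$ and $2^M$ networks of cost $M$, and at most $2^M$ samplers that make at most $M$ evaluations in total.

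The library is fixed first, and training may then select from it with full knowledge of $p$. Thus the network weights, the noise schedule, a latent encoder and the sampler can all depend on the data, through $M$ bits for each of the three choices.

**Notational Remark.** Throughout, $M\ge d$ is a power of two and $\lambda=\log_2M$. All procedures are measurable. We write $w_{\le j}$ and $w_{<j}$ for prefixes of a string $w$. Symbols introduced in Appendices C, D and E are local to those appendices.

## 3 Main Results

We begin with the lower bound. We then show that it fails if the loss may use two inputs, or if the cost of the network is unlimited.

### 3.1 A Lower Bound for Every One-Point Objective

**Theorem 3.1.** *Let $1\le K\le10^{-5}\sqrt d/\lambda^2$. For every $M$-library of one-point objectives and $K$-step samplers, there are a distribution $p$ on $\{\pm1\}^d$ and a teacher with $\varepsilon_{score}^2=1/M$ such that the following holds. For each objective in the library there is a network $g^*$ of cost $M^7$ for which*

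1. *$\mathcal L_p(g^*)\le\mathcal L_p(g)+1/M$ for every library network $g$;*
2. *every library sampler, run with $g^*$, has an output law $\hat p$ with $\mathrm{TV}(\hat p,p_\gamma)\ge1-1/M$.*

*Proof Sketch.* The full proof is in Appendices A–C. The data encodes a string of $n\asymp\sqrt d/\lambda$ tokens. After each prefix, a random table either leaves the next token free or forces its value.

A corruption does not know which tokens are free. If the input says little about a free token, the network cannot tell where to read the table next. If the input pins down a forced token, a sampler that has not seen that entry writes an input inconsistent with the table, and the loss does not reward a useful answer there. Each token is therefore a guess that succeeds with probability at most $1/2$.

We make this precise by taking $g^*$ to be a beam search through the table. It competes with every network of cost $M$, yet a round of evaluations advances it by only $O(\lambda)$ tokens.

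It remains to make the Gaussian score cheap in terms of the table. We encode the string in dimension $O(n^2\lambda^2)$ so that, at every noise level, the observation reveals a prefix, partly reveals one more token, and hides the rest. The score can then be estimated from few entries. ∎

Convergence theorems for generative models have two ingredients: the loss can be made small, and a small loss implies good samples. Accordingly, call an $M$-library *reliable* if, for every $p$ and teacher satisfying Assumptions 1 and 2 with $\varepsilon_{score}^2=1/M$, one can choose an objective, a sampler and a tolerance $\eta$ such that

- some library network has excess loss at most $\eta-1/M$;
- every function with excess loss at most $\eta$ gives $\mathrm{TV}(\hat p,p_\gamma)\le1/2$.

**Corollary 3.2.** *A reliable $M$-library of one-point objectives needs $K=\Omega(\sqrt d/\log^2M)$ steps. If $M$ is a sufficiently large polynomial in $d$, the optimal number of steps is $\tilde\Theta(\sqrt d)$, and Gaussian denoising attains it.*

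*Proof.* On the instance of Theorem 3.1, the first requirement implies that $g^*$ has excess loss at most $\eta$. This contradicts the second requirement.

For the upper bound we use Theorem 2.1 of Wang and Zhang (2026). Under Assumption 1, it gives a fixed grid of $\tilde O(d)$ noise variances in $[\gamma^2,\tilde O(d)]$ and a sampler with $\tilde O(\sqrt d)$ evaluations. The sampler has KL error at most $0.01$ whenever the mean-square score errors on the grid are below a fixed inverse polynomial. Take the denoising objective with a uniformly random grid level. An inverse polynomial excess loss implies this accuracy, and the teacher's denoiser, clipped to the cube, attains such a loss. ∎

**Remark 1.** Appendix B also applies with the tokens themselves as data. Take $n\le M$ tokens from a vocabulary of size $M^{100}$, with $M$ large, and an exact next-token oracle as teacher. Then every one-point objective needs $\Omega(n/\log M)$ steps, which autoregression nearly matches.

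### 3.2 One Step with a Consistency Objective

We use a random-walk version of the diffusion. Choose small $\beta,\tau>0$ and an integer $N$ with $N\beta^2+\tau^2=\gamma^{-2}$. Put $m=Nd$, and let $i(j)$ cycle through $1,\dots,d$. Given $x\sim p$, draw independent signs $b_1,\dots,b_m$ with $\mathbb E[b_j\mid x]=\beta x_{i(j)}$. Independently draw $\xi\sim\mathcal N(0,I_d)$ and uniform seeds $\omega\in[0,1]^m$.

The network accepts two types of input. It returns a denoised coordinate $D(b_{<j},\xi)\in[-1,1]$, or a complete string $f(b_{<j},\xi,\omega_{\ge j})\in\{\pm1\}^m$. At $j=m+1$ the value of $f$ is defined to be $b$. Let $\mathrm{next}(b_{<j},\xi,\omega_j)$ equal $+1$ if $\omega_j\le(1+\beta D(b_{<j},\xi))/2$, and $-1$ otherwise. Define
$$\begin{aligned}
\mathcal L_j^{\rm den}&=\mathbb E\big(x_{i(j)}-D(b_{<j},\xi)\big)^2,\\
\mathcal L_j^{\rm step}&=\Pr\big[f(b_{<j},\xi,\omega_{\ge j})_j\ne\mathrm{next}(b_{<j},\xi,\omega_j)\big],\\
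\mathcal L_j^{\rm con}&=\Pr\big[f(b_{<j},\xi,\omega_{\ge j})_j=b_j\ \text{ and }\ f(b_{<j},\xi,\omega_{\ge j})\ne f(b_{\le j},\xi,\omega_{>j})\big].
\end{aligned}$$
For a weight $\alpha\le1/4$, the objective is
$$\mathcal L_p=\frac1{3m}\sum_{j=1}^m\big(\alpha\mathcal L_j^{\rm den}+\mathcal L_j^{\rm step}+\mathcal L_j^{\rm con}\big).\tag{2}$$
Choosing one of the $3m$ terms at random shows that this is a two-point objective.

Let $y_k(b)\in\mathbb R^d$ have coordinates $\beta\sum_{j\le kd,\ i(j)=i}b_j$. The sampler evaluates $\hat b=f(\varnothing,\xi,\omega)$ once and outputs $\gamma^2(y_N(\hat b)+\tau z)$, with fresh Gaussian noise $z$.

**Theorem 3.3.** *For $\varepsilon\in(0,1/2]$ one can choose $N,\beta,\tau,\alpha$ and a tolerance $\eta\ge1/\mathrm{poly}(d/\varepsilon)$ such that, for every $p$ satisfying Assumption 1:*

1. *every function with excess loss at most $\eta$ in (2) gives $\mathrm{TV}(\hat p,p_\gamma)\le\varepsilon$ with one evaluation;*
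2. *one fixed network of cost $\mathrm{poly}(d/\varepsilon)$ has excess loss at most $\eta/2$, for every teacher with $\varepsilon_{score}\le1/\mathrm{poly}(d/\varepsilon)$.*

*Proof Sketch.* The denoising term makes the chain driven by $D$ close in law to $b$. The other two terms make $f$ constant along this chain, so its first value is the endpoint of the chain. For the second claim, the teacher supplies $D$ and $f$ simulates the chain. See Appendix D. ∎

Thus two-point objectives admit a reliable library with $K=1$ and $M=\mathrm{poly}(d)$. The one-step network does a lot of work internally, but Theorem 3.1 grants the same work to its competitors. Only the loss differs.

### 3.3 The Unlimited-Cost Case

**Theorem 3.4.** *For $\varepsilon\in(0,1/2]$ there are a one-point least-squares objective with $B=1$ and a sampler making one evaluation, with the following property. Inputs and targets have dimension $\mathrm{poly}(d/\varepsilon)$. For every $p$ satisfying Assumption 1, every function with excess loss at most $1/\mathrm{poly}(d/\varepsilon)$ gives $\mathrm{TV}(\hat p,p_\gamma)\le\varepsilon$.*

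*Proof Sketch.* The input is a list of hash functions, one of which may be conditioned to vanish at the data point. A list of unconditioned hashes is then a legitimate input. On it, the regression function reveals the data points that the hashes isolate, together with their probabilities. Rejection sampling finishes the job. See Appendix E. ∎

Hence no lower bound for all forward processes can ignore the cost of the network.

## 4 Conclusions

With polynomial overhead over the score, the best possible denoising-type objective needs $\tilde\Theta(\sqrt d)$ steps, while a consistency objective needs one. No change of noise, target or sampler closes this gap.

The result has three limits. It is proved in an oracle model and is not a circuit lower bound. It concerns guarantees that follow from a small loss, and does not identify the near-minimizer that gradient descent finds. It also counts network evaluations, not total computation. It would be interesting to know which natural classes of data admit few-step one-point objectives of low cost.

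## A The Hard Distribution and the Network $g^*$

The hypothesis of Theorem 3.1 implies $M\ge d\ge10^{10}$, which we use to absorb constants. Set
$$q=M^{100},\qquad\theta=M^{-6},\qquad h=12\lambda,\qquad n=\lfloor\sqrt d/(2000\lambda)\rfloor.$$
Then $2^{-h}=\theta^2$ and $1+(K+1)h\le25K\lambda\le n$.

**The table.** Tokens are elements of $\Sigma=\mathbb F_q$. A *node* is a nonempty string $v$ of at most $n$ tokens, and its *level* is $|v|$. It is *internal* if $|v|<n$. The *branch* of $a\in\Sigma$ is the set of nodes that start with $a$.

Each internal node has an independent entry $H(v)$. It equals a special symbol $*$ with probability $1/2$ and is otherwise uniform on $\Sigma$. We call this law the prior.

The table defines a law $P_H$ on $\Sigma^n$. The token $w_1$ is uniform. The token $w_{j+1}$ is uniform if $H(w_{\le j})=*$, and equals $H(w_{\le j})$ otherwise. Put
$$r(v,a)=\begin{cases}1&H(v)=*,\\ q\,\mathbf 1\{H(v)=a\}&\text{otherwise,}\end{cases}\qquad R(v)=\prod_{j=1}^{|v|-1}r(v_{\le j},v_{j+1}).$$
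The probability of the prefix $v$ is $P_H(v)=q^{-|v|}R(v)$. Under the prior, each $r=r(v,a)$ satisfies
$$\mathbb E[r\mathbf 1\{r=1\}]=\mathbb E[r\mathbf 1\{r=q\}]=\tfrac12,\qquad\mathbb E\,r=1.\tag{3}$$

**The data.** The following lemma is proved in Appendix C.

**Lemma A.1.** *There are a randomized map $\mathrm{Enc}:\Sigma^n\to\{\pm1\}^d$, a map $\mathrm{Dec}:\mathbb R^d\to\Sigma^n$, and a procedure $\hat s^H$ that reads at most $M^2$ entries of $H$ per call, with the following properties. Any entry of $H$ can be obtained from one call to $\hat s^H$. Let $p$ be the law of $\mathrm{Enc}(w)$ for $w\sim P_H$. With probability at least $1/2$ over $H$,*

1. *$\hat s^H$ satisfies Assumption 2 for $p$ with $\varepsilon_{score}^2=1/M$;*
2. *$\Pr_{w\sim P_H}[\mathrm{Dec}(\mathrm{Enc}(w)+\gamma z)\ne w]\le1/(2M)$.*

With this teacher, a library network becomes a procedure $g^H$ that reads at most $M^3$ entries.

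**The network.** Fix an objective. Let $w$ be uniform on $\Sigma^n$, let $x^1=\mathrm{Enc}(w)$, and draw $u\sim Q(\cdot\mid x^1)$. Write $\nu$ for the law of $u$ and $\mu_u$ for the conditional law of $w$ given $u$. We fix a version of $\mu_u$ defined for every $u$, and write $\mu_u(v)$ for the probability of the prefix $v$.

Let $x^2,\dots,x^B$ be independent encodings of independent uniform strings. For an output $o$, set
$$\bar\ell(w,u,o)=\mathbb E[\ell(x^1,\dots,x^B,u,o)\mid w,u].$$
Let $\mathcal O_u$ be the finite list of outputs $g^{H'}(u)$, over all library networks $g$ and all tables $H'$, in a fixed order. None of these objects depends on $H$.

The *weight* of a node is $W(v)=\mu_u(v)R(v)$. It is known once the entries of the proper prefixes of $v$ have been read.

> **Algorithm 2: The Beam Search $g^*(u)$**
> 1. Let $\mathcal F_1$ be the set of nodes of level $1$.
> 2. For $j=1,\dots,n$:
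>    - Put $Z_j=\sum_{v\in\mathcal F_j}W(v)$ and $Z_j^*=\max_{i\le j}Z_i$.
>    - If $j<n$, let $\mathcal B_j=\{v\in\mathcal F_j:|v|=j,\ W(v)\ge\theta Z_j^*\}$. Read the entries of these nodes. Obtain $\mathcal F_{j+1}$ from $\mathcal F_j$ by replacing each of them with its $q$ children.
> 3. Each $w\in\Sigma^n$ has exactly one prefix $\bar w$ in $\mathcal F_n$. Output the first $o\in\mathcal O_u$ that minimizes $\sum_w\mu_u(w)R(\bar w)\bar\ell(w,u,o)$.

We have $Z_1=1$ and $|\mathcal B_j|\le1/\theta$. So $g^*$ reads at most $n/\theta\le M^7$ entries, which is the cost stated in Theorem 3.1. These entries lie in at most $1/\theta$ branches, because a node is read only after all its proper prefixes.

## B Proof of Theorem 3.1

We first prove both claims on average over the table. We then make the failure probabilities small enough for a union bound over the library.

### B.1 Loss of the Beam Search

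In the *planted law*, $H$ has the prior law, $w\sim P_H$, and $u\sim Q(\cdot\mid\mathrm{Enc}(w))$. By (3), $w$ is marginally uniform, so $u\sim\nu$.

**Lemma B.1.** *Let $g^H(u)\in\mathcal O_u$ be computed by reading at most $M^3$ entries. Under the planted law,*
$$\mathbb E\,\bar\ell(w,u,g^*(u))\le\mathbb E\,\bar\ell(w,u,g^H(u))+M^{-2}.$$

*Proof.* The planted law has density $\mu_u(w)R(w)$ with respect to the product of the prior, counting measure and $\nu$. Hence the entries are independent given $(w,u)$. Entries at prefixes of $w$ are tilted by their factors $r$, and all others have the prior law.

Let $T$ record the nodes and entries read by Algorithm 2. Conditioning further on $T$ leaves the law of the unread entries unchanged. Integrating them out with (3) gives
$$\Pr[w\mid u,T]=\mu_u(w)R(\bar w)/Z_n.\tag{4}$$
So $g^*(u)$ minimizes the conditional expected loss over $\mathcal O_u$.

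The same computation shows that the law of $(u,T)$ has density $Z_n$ with respect to its law when $u\sim\nu$ is independent of $H$. Write $\mathbb E_0$ for expectation under the latter law. By (3), $\mathbb E_0Z_j=1$ for every $j$. Therefore
$$\mathbb E[Z_n^*/Z_n]\le\mathbb E_0Z_n^*\le n.\tag{5}$$

Obtain $H^\circ$ from $H$ by redrawing from the prior the unread entries at prefixes of $w$. Given $(u,T)$, the table $H^\circ$ is independent of $w$. Thus $g^{H^\circ}(u)$ has expected loss at least that of $g^*(u)$.

The runs of $g$ on $H$ and $H^\circ$ agree unless the run on $H^\circ$ reads a node that has $\bar w$ as a prefix. Each node it reads has at most one prefix $v\in\mathcal F_n$. Such a $v$ is internal and was not selected, so $W(v)<\theta Z_n^*$. By (4),
$$\Pr[\bar w=v\mid u,T,H^\circ]=W(v)/Z_n.$$
By (5), the runs disagree with probability at most $M^3\theta n\le M^{-2}$. ∎

### B.2 Progress of the Sampler

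In this subsection $F$ is a set of branches whose entries are fixed arbitrarily. The remaining entries have the prior law.

**Lemma B.2.** *Let $j\ge1$ and $j+h<n$, and condition on all entries of level less than $j$. For every input $u$, Algorithm 2 reads a node of level $j+h$ outside $F$ with probability at most $2\theta$.*

*Proof.* The conditioning determines $Z^*:=Z_j^*$ and $\mathcal B_j$. For $i\ge j$, let $\mathcal D_i$ be the set of nodes $v$ of level $i$ outside $F$ with $v_{\le j}\in\mathcal B_j$. By (3), $Y_i=\sum_{v\in\mathcal D_i}W(v)$ is a nonnegative martingale, and $Y_j\le Z^*$. By the maximal inequality, $Y_i\le Z^*/\theta$ for all $i$, except with probability $\theta$.

Call $v\in\mathcal D_{j+h}$ *balanced* if
$$\theta Z^*\le W(v_{\le i})\le Z^*/\theta\qquad\text{for } j\le i\le j+h.$$
Outside the exceptional event, any node of level $j+h$ that is read outside $F$ is balanced. A balanced node satisfies
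$$\theta^2\le r(v_{\le i},v_{i+1})\,\frac{\mu_u(v_{\le i+1})}{\mu_u(v_{\le i})}\le\theta^{-2}\qquad\text{for } j\le i<j+h.$$
Since $q>\theta^{-4}$, each of these inequalities allows at most one of the values $1$ and $q$ for $r$. The allowed value depends only on $u$, $v$ and $i$. The $h$ factors are independent, so (3) gives
$$\mathbb E\big[W(v)\mathbf 1\{v\text{ balanced}\}\big]\le2^{-h}\mu_u(v)R(v_{\le j}).$$
Summing over $\mathcal D_{j+h}$, the balanced nodes have expected total weight at most $2^{-h}Y_j\le\theta^2Z^*$. Each has weight at least $\theta Z^*$, so one exists with probability at most $\theta$. ∎

**Lemma B.3.** *Run a library sampler with $g^*$, and let $\hat w$ be the result of applying $\mathrm{Dec}$ to its output. The probability that $\hat w$ lies outside $F$ and in the support of $P_H$ is at most $3M\theta$.*

*Proof.* Fix the coins and put $j_k=1+kh$. Abort the run if an evaluation in round $k$ is about to read a node of level $j_k$ outside $F$. The first $k$ rounds of the modified run are determined by the entries in $F$ and the entries of level less than $j_k$.

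Lemma B.2 with $j=j_{k-1}$ therefore applies to each input of round $k$. There are at most $M$ inputs in total, so the run aborts with probability at most $2M\theta$.

If the run does not abort, $\hat w$ is determined without the entries outside $F$ of level at least $j_K$. To lie outside $F$ and in the support, it must agree with $n-j_K\ge h$ of these entries. Each agrees independently with probability $\frac12+\frac1{2q}\le2^{-1/2}$. This contributes at most $2^{-h/2}=\theta$. ∎

### B.3 Trained Parameters

Let $\pi_H$ be the law of $\hat w$ given $H$.

**Lemma B.4.** *For a fixed objective, library network $g$ and library sampler,*
$$\Pr_H\big[\mathcal L_p(g^*)-\mathcal L_p(g)>1/M\big]\le2^{-3M},\qquad\Pr_H\big[\mathrm{TV}(\pi_H,P_H)<1-1/(2M)\big]\le2^{-3M}.$$

*Proof.* Both bounds come from repeating an experiment with the same table.

*The loss.* Given $H$, draw $m=24M^3$ independent training examples, and evaluate $g^*$ and $g$ on each. Let $\Delta_t\in[-1,1]$ be the loss of $g^*$ minus that of $g$ on example $t$.

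An example *touches* the branches that contain its $B$ strings and those read by the two networks. This is at most $2M^6$ branches per example, and at most $M^{10}$ in total. Let $F$ be the set of branches touched before example $t$. Condition on the earlier examples and on all entries in $F$. The other entries still have the prior law. We reduce to Lemma B.1 in three steps.

1. Generate the first string $w$, its encoding, $u$ and the two outputs. Except with probability $M^{11}/q$, the other $B-1$ strings start in distinct untouched branches. In that case their remaining tokens are independent and uniform. Also, $x^1$ is independent of $H$ given $(w,u)$. So we may replace $\ell$ by $\bar\ell$.
2. Let $\tilde H$ be $H$ with the entries in $F$ redrawn from the prior. The pairs $(w,u)$ generated from $H$ and from $\tilde H$ can be coupled to agree unless $w$ lies in $F$, which has probability at most $M^{10}/q$. With the fixed entries built in, $g^H$ is a procedure that reads at most $M^3$ entries of $\tilde H$ and has its output in $\mathcal O_u$.
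3. Algorithm 2 behaves identically on $H$ and $\tilde H$ unless $\mu_u(a)\ge\theta$ for some branch $a\in F$. Under the planted law for $\tilde H$ we have $\mathbb E\mu_u(a)=1/q$. So this has probability at most $M^{10}/(q\theta)=M^{16}/q$.

Lemma B.1 now gives
$$\mathbb E[\Delta_t\mid\text{past}]\le M^{-2}+6M^{16}/q\le\kappa:=1/(2M).$$
Put $\Delta(H)=\mathcal L_p(g^*)-\mathcal L_p(g)$. Jensen's inequality given $H$, followed by Hoeffding's lemma for each $t$, yields
$$\mathbb Ee^{\kappa m\Delta(H)}\le\mathbb Ee^{\kappa\sum_t\Delta_t}\le e^{3m\kappa^2/2}.$$
Hence $\Pr[\Delta(H)>2\kappa]\le e^{-m\kappa^2/2}=e^{-3M}$.

*The sampler.* Given $H$, run the sampler $3M$ times independently. A run touches the branches it reads and the branch of its decoded output. Again at most $M^{10}$ branches are touched in total.

Call a run *successful* if $\hat w$ lies in the support of $P_H$ and in a branch that no earlier run touched. Condition before each run on the earlier runs and on all entries in the branches they touched. By Lemma B.3, all runs succeed with probability at most $(3M\theta)^{3M}$.

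Now fix a table with $\mathrm{TV}(\pi_H,P_H)<1-1/(2M)$, so that $\sum_w\min\{\pi_H(w),P_H(w)\}>1/(2M)$. Every branch has $P_H$-mass $1/q$. So each run succeeds with probability at least $1/(2M)-M^{10}/q\ge1/(4M)$, whatever happened before. Such tables therefore have probability at most $(12M^2\theta)^{3M}\le2^{-3M}$. ∎

### B.4 Proving Theorem 3.1

There are at most $4^M$ objective–network pairs and at most $4^M$ objective–sampler pairs. The events in Lemma B.4 thus have total probability at most $2^{1-M}<1/2$. Choose a table that avoids all of them and satisfies both claims of Lemma A.1.

The first claim of the theorem is then immediate. For the second, data processing and Lemma A.1 give
$$\mathrm{TV}(\hat p,p_\gamma)\ge\mathrm{TV}(\pi_H,P_H)-\frac1{2M}\ge1-\frac1M.\qquad∎$$

## C Proof of Lemma A.1

### C.1 The Encoder

Let $G=200\lambda$ and $N=Gn$. Since $d\ge4\cdot10^6\lambda^2n^2$, we can split the coordinates into $N$ blocks of length at least $20000\lambda n$.

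An *index* is a string over $\Sigma$ of length between $n+1$ and $33n$. For each block $i$ and index $I$, let $C_i(I)$ be an independent uniform sign vector on that block. These codebooks are random for now, and are fixed in Section C.3. Fix distinct nonzero $\alpha_1,\dots,\alpha_N\in\mathbb F_q$.

To encode $w$, make the following independent choices.

- For each $j\le n$, draw a uniform polynomial $f_j$ of degree less than $Gj$ with $f_j(0)=w_j$.
- For each block $i$, draw $\rho_i$ uniformly from $\{1,\dots,32n\}$, and then a *pad* of $\rho_i$ uniform tokens.

Let $I_i$ be $(f_1(\alpha_i),\dots,f_n(\alpha_i))$ followed by the pad. Block $i$ of $\mathrm{Enc}(w)$ is $x_i=C_i(I_i)$.

The map $\mathrm{Dec}$ finds a nearest codeword in each block and interpolates the polynomials. At noise level $\gamma\le1$, a codeword at Hamming distance $k$ from the true one is at least as close to the observation with probability at most $e^{-k/2}$. In a block of length $D$, the average of this bound is $((1+e^{-1/2})/2)^D\le2^{-0.3D}$. There are at most $2q^{33n}$ indices. So for every $w$, the decoding error averaged over the codebooks is at most
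$$2Nq^{33n}2^{-6000\lambda n}\le M^{-100}.\tag{6}$$

### C.2 Estimating the Noisy Density

**Lemma C.1.** *For each $\sigma>0$ there is a procedure that computes $\tilde p_\sigma(y)\ge0$ from the codebooks and at most $n$ entries of $H$. For every $H$, it satisfies $\mathbb E\|\tilde p_\sigma-p_\sigma\|_1\le M^{-47}$, where the expectation is over the codebooks.*

*Proof.* Fix $w$, and let $y=\mathrm{Enc}(w)+\sigma z$, with blocks $y_i$.

**The state of the channel.** On a block, let $\varphi(y\mid x)$ be the density of $\mathcal N(x,\sigma^2I)$, and let $\bar\varphi(y)$ be its average over sign vectors $x$. Put
$$\Lambda(x,y)=\frac{\varphi(y\mid x)}{\bar\varphi(y)}\le2^d,\qquad c(x,y)=\max\{-1,\lfloor\log_q\Lambda(x,y)\rfloor\},\qquad c_i=c(x_i,y_i).$$
By sign symmetry, the law $\pi_i$ of $c_i$ given $x_i$ does not depend on $x_i$. It is supported on $\{-1,\dots,d\}$. So the $c_i$ are independent of one another, of the codebooks and of all the encoder's choices.

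The *state* is $(\rho_i,c_i)_{i\le N}$. Define
$$e_i=n+\rho_i-c_i,\qquad N_j=\#\{i:e_i\le j\}.$$
Informally, block $i$ becomes decodable once about $e_i$ symbols of its index are known.

Call the state *regular* if $N_j-N_{j-1}\le G/4$ for $0\le j\le n+1$. Since $\Pr[e_i=j]\le1/(32n)$, each difference is a sum of independent indicators with mean at most $G/32$. By the Chernoff bound,
$$\Pr[\text{irregular}]\le(n+2)(e/8)^{G/4}\le(n+2)M^{-50}.\tag{7}$$

Let $J$ be the least $j\in\{1,\dots,n\}$ with $N_{j-2}<Gj$, or $n$ if there is none. For a regular state and $J<j\le n$,
$$N_{j+1}\le N_{J-2}+(j-J+3)G/4<GJ+(j-J)G=Gj.\tag{8}$$

**Tokens before $J$ can be decoded.** The following decoder does not know the state. It proceeds in stages $j=1,\dots,n-1$. At stage $j$ it has estimates of $f_1,\dots,f_{j-1}$, and hence of the first $j-1$ symbols of every index. For each block, it lists the indices $I$ that start with these symbols and satisfy
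$$\Lambda(C_i(I),y_i)\ge q^{|I|-j+2}.$$
If fewer than $Gj$ lists are nonempty, it stops. Otherwise it takes one index from each of $Gj$ nonempty lists and interpolates $f_j$ from their $j$-th symbols. Its output $\mathrm{Pre}(y)$ is the string of values $f_j(0)$ from the completed stages.

Suppose the earlier stages were correct. The true index is then listed exactly when $e_i\le j-2$. For any other index, $C_i(I)$ is uniform and independent of $y_i$, so $\Lambda(C_i(I),y_i)$ has mean one. There are $q^{|I|-j+1}$ candidates of each length. By Markov's inequality, some false index is listed with probability at most $32n/q$ per block and stage. If this never happens, exactly $N_{j-2}$ lists are nonempty at stage $j$. Therefore
$$\Pr[\mathrm{Pre}(y)\ne w_{<J}]\le32n^2N/q.\tag{9}$$

**Tokens after $J$ are hidden.** In *hybrid $j$*, replace all symbols $f_k(\alpha_i)$ with $k>j$ by independent uniform tokens. Let $A^j(y\mid w)$ be the resulting density of $y$, given the state and the codebooks. It depends on $w$ only through $w_{\le j}$. Hybrid $n$ is the true encoder.

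Given $c_i=c$, the channel on block $i$ has density
$$\varphi_c(y\mid x)=\frac{\varphi(y\mid x)\mathbf 1\{c(x,y)=c\}}{\pi_i(c)}\le\frac{q^{c+1}\bar\varphi(y)}{\pi_i(c)}.$$
Let $\bar\varphi_c$ be its average over sign vectors $x$.

Fix the first $j$ symbols of $I_i$, and let $\psi_i$ be the average of $\varphi_c(\cdot\mid C_i(I))$ over their $q^{n+\rho_i-j}$ extensions. If $e_i\ge j+2$, there are at least $q^{c+2}$ extensions. Over the random codebook, $\psi_i(y)$ then has mean $\bar\varphi_c(y)$ and variance at most $\bar\varphi(y)\bar\varphi_c(y)/(q\pi_i(c))$. By Cauchy–Schwarz,
$$\mathbb E\|\psi_i-\bar\varphi_c\|_1\le(q\pi_i(c))^{-1/2}.\tag{10}$$

Now fix a regular state and $j>J$. In hybrids $j$ and $j-1$, conditionally on the first $j$ symbols of all indices, $y$ has density $\prod_i\psi_i$. In both hybrids, replace $\psi_i$ by $\bar\varphi_{c_i}$ for each block with $e_i\ge j+2$.

After this replacement, $y$ depends only on the first $j$ symbols of the other $N_{j+1}$ blocks. By (8), there are fewer than $Gj$ such blocks. Their values $f_j(\alpha_i)$ are thus independent and uniform, even given $w$ and the other polynomials. So the two modified hybrids coincide.

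Apply (10), sum over $j$, and average over the state using $\sum_c\sqrt{\pi_i(c)}\le\sqrt{d+2}$. This gives
$$\mathbb E\big[\mathbf 1\{\text{regular}\}\,\|A^n(\cdot\mid w)-A^J(\cdot\mid w)\|_1\big]\le2nN\sqrt{(d+2)/q}\le M^{-48}.\tag{11}$$

**The estimate.** Define
$$\tilde A_j(y\mid w_{\le j})=\mathbb E_{\rm state}\big[\mathbf 1\{\text{regular},\,J=j\}\,A^j(y\mid w)\big].$$
This function does not depend on $H$. With $v=\mathrm{Pre}(y)$, set
$$\tilde p_\sigma(y)=\sum_{a\in\Sigma}P_H(va)\,\tilde A_{|v|+1}(y\mid va).$$
Only the entries at nonempty prefixes of $v$ are needed to compute it. Equivalently,
$$\tilde p_\sigma(y)=\mathbb E_{w\sim P_H}\mathbb E_{\rm state}\big[\mathbf 1\{\text{regular},\ \mathrm{Pre}(y)=w_{<J}\}\,A^J(y\mid w)\big].$$
Replacing $A^J$ by $A^n$ costs at most (11) in expected $L^1$ distance. Removing the indicator then costs at most the sum of (7) and (9), and leaves $p_\sigma$. The total is at most $M^{-47}$. ∎

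### C.3 Proving Lemma A.1

Cover $[1/M,M]$ by a geometric grid of ratio $1+M^{-22}$. It has at most $M^{23}$ points. By Lemma C.1, (6) and Markov's inequality, the following holds with probability at least $1-2M^{-3}$ over the codebooks and $H$: the $L^1$ error is at most $M^{-21}$ at every grid point, and the error of $\mathrm{Dec}$ is at most $1/(2M)$. Fix codebooks for which this has probability at least $1/2$ over $H$.

For $t\ge1$ we have $\mathrm{KL}(\mathcal N(0,t^2I_d)\,\|\,\mathcal N(0,I_d))\le d(t-1)^2$. Using the nearest grid point and Pinsker's inequality, we obtain for every $\sigma\in[1/M,M]$ an estimate $\tilde p$ with $\|\tilde p-p_\sigma\|_1\le M^{-20}$.

We convert it to a denoiser by finite differences. From here on $i$ denotes a coordinate and $\mathbf e_i$ its unit vector. Let $b=M^{-7}$ and $\kappa=b\sigma^2$. Expanding the Gaussian density gives
$$y_i+\frac\kappa2+\frac1b\ln\frac{p_\sigma(y+\kappa\mathbf e_i)}{p_\sigma(y)}=\frac1b\ln\mathbb E[e^{bx_i}\mid y]\in\big[m_\sigma(y)_i,\ m_\sigma(y)_i+b/2\big],$$
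where the inclusion follows from Jensen's inequality and Hoeffding's lemma. Define $\hat m_\sigma(y)_i$ by the left side with $\tilde p$ in place of $p_\sigma$, clipped to $[-1,1]$, and set it to zero if undefined. Computing $\hat m_\sigma(y)$ reads at most $(d+1)n\le M^2$ entries.

The set $\{|\tilde p/p_\sigma-1|>b^2\}$ has $p_\sigma$-mass at most $M^{-6}$. A shift by $\kappa\mathbf e_i$ changes $p_\sigma$ by at most $\kappa/\sigma\le M^{-6}$ in total variation. So for $y\sim p_\sigma$, both $y$ and $y+\kappa\mathbf e_i$ avoid this set except with probability $3M^{-6}$. When they do, the error in coordinate $i$ is at most $5b$. Hence
$$\sigma^{-2}\,\mathbb E\|\hat m_\sigma-m_\sigma\|^2\le M^2d\,(25b^2+12M^{-6})\le1/M.$$
For $\sigma>M$ take $\hat m_\sigma=0$, for which the left side is at most $d/M^2\le1/M$. For $\sigma<1/M$ take $\hat m_\sigma(y)=\mathrm{sign}(y)$, for which it is at most $4d\sigma^{-2}e^{-1/(2\sigma^2)}\le1/M$. Thus $\hat s_\sigma^H(y)=(\hat m_\sigma(y)-y)/\sigma^2$ satisfies Assumption 2.

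Finally, assign a distinct point of $\mathbb R^d$ to each internal node $v$, and redefine $\hat s^H_1$ at that point to encode $H(v)$. This changes the teacher only on a finite set, so its accuracy is unaffected. ∎

## D Proof of Theorem 3.3

Here $C$ denotes constants that depend only on $\gamma$. For a sufficiently small $c=c(\gamma)>0$, take
$$\tau=\frac{c\varepsilon^2}{d^2},\qquad N=\lceil\gamma^{-2}\tau^{-4}\rceil,\qquad\beta^2=\frac{\gamma^{-2}-\tau^2}N,\qquad\eta=\frac{\varepsilon^2}{192m^2},\qquad\alpha=\frac{128\,d\,\eta}{\gamma^2\varepsilon^2}.$$
Then $\beta\le\tau^2\le1/2$ and $\alpha\le1/4$.

### D.1 Comparing the Walk with the Diffusion

Put $t_k=k\beta^2$, $\sigma_k^2=1/(t_k+\tau^2)$ and $\tilde y_k=\sigma_k^2(y_k(b)+\tau\xi)$. Note that $\sigma_N=\gamma$. Let $D_j^*=\mathbb E[x_{i(j)}\mid b_{<j}]$.

**Lemma D.1.** *For $0\le k\le N$, the law of $\tilde y_k$ is within $Cd\tau$ of $p_{\sigma_k}$ in total variation. For $k=\lfloor(j-1)/d\rfloor$,*
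$$\mathbb E\big(D_j^*-m_{\sigma_k}(\tilde y_k)_{i(j)}\big)^2\le Cd^2\tau^2.$$

*Proof.* We use the Wasserstein form of the Berry–Esseen theorem (Chen et al., 2011). For independent centered $X_l$ of total variance $V$, the $W_1$ distance between $\sum_lX_l$ and $\mathcal N(0,V)$ is at most an absolute constant times $\sum_l\mathbb E|X_l|^3/V$.

Given $x$, coordinate $i$ of $y_k$ has mean $t_kx_i$ and variance $t_k(1-\beta^2x_i^2)$. Its centered summands are bounded by $2\beta$. So it is within $C\beta$ of $\mathcal N(t_kx_i,t_k)$ in $W_1$.

After adding $\tau\xi$, the vector is within $Cd\beta/\tau\le Cd\tau$ of $\mathcal N(t_kx,(t_k+\tau^2)I_d)$ in total variation. Moving the mean to $(t_k+\tau^2)x$ costs at most $\tau\sqrt d$. Rescaling by $\sigma_k^2$ and averaging over $x$ proves the first claim.

Up to terms free of $x$, the log-likelihood of $x$ given $b_{<j}$ is $\sum_{l<j}\ln(1+\beta b_lx_{i(l)})$. Uniformly on the cube, it is within $kd\beta^3+2d\beta$ of $\langle y_k,x\rangle-t_k\|x\|^2/2$. The Gaussian log-likelihood that defines $m_{\sigma_k}(\tilde y_k)$ is
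$$\langle y_k+\tau\xi,x\rangle-(t_k+\tau^2)\|x\|^2/2.$$
The two differ by at most $\Gamma=\tau\|\xi\|_1+Cd\tau^2$. Interpolate linearly between them. The derivative of the posterior mean of $x_i$ is the covariance of $x_i$ with their difference, which is at most $\Gamma$ in absolute value. The second claim follows from $\mathbb E\Gamma^2\le Cd^2\tau^2$. ∎

### D.2 Proving Theorem 3.3

For any $D$, let $f_D$ complete a prefix by applying $\mathrm{next}$ repeatedly. This choice has zero step loss and zero consistency loss. So, with $a_j=\mathbb E(D(b_{<j},\xi)-D_j^*)^2$, the excess loss of a pair $(D,f)$ is
$$\frac1{3m}\sum_j\big(\alpha a_j+\mathcal L_j^{\rm step}+\mathcal L_j^{\rm con}\big).\tag{12}$$

**A network of small loss.** Suppose $\varepsilon_{score}^2\le\tau^3$. With $k=\lfloor(j-1)/d\rfloor$, let $D(b_{<j},\xi)$ be coordinate $i(j)$ of $\tilde y_k+\sigma_k^2\hat s_{\sigma_k}(\tilde y_k)$, clipped to $[-1,1]$. Let $f=f_D$. This network has cost at most $m$.

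The teacher's denoiser has mean-square error at most $\sigma_k^2\varepsilon_{score}^2\le\tau$ under $p_{\sigma_k}$. Since $D$ is bounded, Lemma D.1 gives $a_j\le Cd\tau$. The excess loss is thus at most $C\alpha d\tau$, which is at most $\eta/2$ for small $c$.

**Small loss gives a good sample.** Suppose (12) is at most $\eta$, and let $b^\circ=f_D(\varnothing,\xi,\omega)$. The KL divergence between signs with means $\beta D^*$ and $\beta D$ is at most $\frac43\beta^2(D-D^*)^2$. By the chain rule,
$$\mathrm{KL}\big(\mathrm{law}(b,\xi)\,\|\,\mathrm{law}(b^\circ,\xi)\big)\le\frac43\beta^2\sum_ja_j\le\frac{4d\eta}{\gamma^2\alpha}=\frac{\varepsilon^2}{32}.$$
So these two laws are within $\varepsilon/8$ in total variation.

For a prefix $v$ of length $j-1$, let $v^+$ be $v$ followed by $\mathrm{next}(v,\xi,\omega_j)$. Put
$$e_j(v,\xi)=\Pr_\omega\big[f(v,\xi,\omega_{\ge j})\ne f(v^+,\xi,\omega_{>j})\big].$$
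Given $(b_{<j},\xi,\omega)$, each value of $b_j$ has probability at least $1/4$. Hence $\mathbb Ee_j(b_{<j},\xi)\le\mathcal L_j^{\rm step}+4\mathcal L_j^{\rm con}$, and these terms sum to at most $12m\eta$.

Call $(v,\xi)$ *bad* if $e_j(v,\xi)>\varepsilon/(4m)$. By Markov's inequality, some prefix of $b$ is bad with probability at most $48m^2\eta/\varepsilon=\varepsilon/4$. For $b^\circ$ this probability is at most $3\varepsilon/8$.

The seeds $\omega_{\ge j}$ are independent of $(b^\circ_{<j},\xi)$. So $f$ changes its value along $b^\circ$ at a prefix that is not bad with total probability at most $\varepsilon/4$. If $f$ never changes its value, the boundary condition gives $\hat b=b^\circ$. Therefore $\Pr[\hat b\ne b^\circ]\le5\varepsilon/8$, and the laws of $\hat b$ and $b$ are within $3\varepsilon/4$.

By Lemma D.1 with $k=N$, the output is within $3\varepsilon/4+Cd\tau\le\varepsilon$ of $p_\gamma$. ∎

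## E Proof of Theorem 3.4

Round each coordinate of the data to a grid of mesh $\gamma\varepsilon/(4\sqrt d)$. After Gaussian smoothing, this changes the target by at most $\varepsilon/4$ in total variation. Write the rounded point as $w\in\{\pm1\}^r$, identified with $\mathbb F_2^r$, and let $P$ be its law. It suffices to sample $P$ within $3\varepsilon/4$.

Set $J=2r$, $A=1000J/\varepsilon$ and $m=\lceil8AJ\ln(8/\varepsilon)\rceil$. By padding $w$, we may assume $4A2^{-r}\le\varepsilon/100$, with $r=O(d\log(d/\varepsilon))$.

A *test* $t=(j,h)$ consists of a uniform $j\in\{1,\dots,J\}$ and a uniform affine map $h:\mathbb F_2^r\to\mathbb F_2^j$. Put
$$\chi_t(w)=2^j\mathbf 1\{h(w)=0\},\qquad Z_t=\mathbb E_{w\sim P}\,\chi_t(w),\qquad V_t=\mathbb E_{w\sim P}[\chi_t(w)\,w].$$
A test is *planted at $w$* if $j$ is uniform and $h$ is conditioned on $h(w)=0$. Its law has density $\chi_t(w)$ with respect to that of an ordinary test.

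### E.1 Sampling from Exact Values

Let $\psi(s)=\max\{0,1-|\log_2(s/2A)|\}$, with $\psi(0)=0$. This function is supported on $[A,4A]$ and is $(2/A)$-Lipschitz. It satisfies $\sum_{j\in\mathbb Z}\psi(2^js)=1$ for $s>0$. The function $a(s)=s\psi(s)/(4A)$, extended by zero to $s<0$, takes values in $[0,1]$ and is $1$-Lipschitz.

The *ideal sampler* draws $m$ independent tests and accepts each with probability $a(Z_t)$. It outputs $\mathrm{sign}(V_t)$ for the first accepted test. It outputs a failure symbol instead if no test is accepted, or if that $V_t$ has a coordinate in $[-1,1]$.

**Lemma E.1.** *The output law of the ideal sampler is within $\varepsilon/4$ of $P$ in total variation.*

*Proof.* Let $o(t)$ be the output associated with the test $t$, and consider the measure $\Gamma=\mathbb E_t[a(Z_t)\delta_{o(t)}]$. Since $Z_t=\mathbb E_w\chi_t(w)$, we have $4A\Gamma=\mathbb E[\psi(Z_t)\delta_{o(t)}]$, where now $w\sim P$ and $t$ is planted at $w$.

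In this experiment $Z_t=2^jP(w)+\zeta$, where $\zeta\ge0$ and $\mathbb E\zeta\le1$ by pairwise independence. If $Z_t\ge A$ and $\zeta\le A/4$, then every coordinate of $V_t$ has the sign of $w$ and magnitude at least $A/2$, so $o(t)=w$. It follows that
$$\big\|4A\Gamma-\mathbb E[\psi(2^jP(w))\,\delta_w]\big\|_1\le2\Pr[\zeta>A/4]+2\,\mathbb E\zeta/A\le10/A.$$

The sum $\sum_{j=1}^J\psi(2^jP(w))$ is at most one, and equals one when $P(w)\ge4A2^{-J}$. The other points have total mass at most $4A2^{-r}$. Hence $\|4AJ\,\Gamma-P\|_1\le\varepsilon/50$.

A test is therefore accepted with probability at least $1/(8AJ)$, and the output law given acceptance is within $\varepsilon/50$ of $P$. All $m$ tests are rejected with probability at most $\varepsilon/8$. ∎

### E.2 Proving Theorem 3.4

Given $w$, draw $I$ uniformly from $\{0,\dots,m\}$. The input $u=(t_1,\dots,t_m)$ consists of independent tests, with $t_I$ planted at $w$ if $I\ge1$. The target has $m+1$ blocks. Block $I$ equals $(1,w)$, and the others are zero. The loss is the squared error divided by $4(r+1)$, with outputs restricted to the ball of radius $\sqrt{r+1}$.

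Let $\nu$ be the law of $m$ ordinary tests, and let $S=1+\sum_iZ_{t_i}$. The input has density $S/(m+1)\ge1/(m+1)$ with respect to $\nu$. By Bayes' rule, the regression function $\bar g$ has first entry $1/S$ in block $0$, and equals $(Z_{t_i},V_{t_i})/S$ in block $i\ge1$. If $g$ has excess loss at most $\eta$, then
$$\mathbb E_\nu\|g-\bar g\|^2\le4(m+1)(r+1)\eta.$$

The sampler draws $u\sim\nu$ and evaluates $g(u)$ once. It divides blocks $1,\dots,m$ by the first entry of block $0$, and uses the results as estimates of $(Z_{t_i},V_{t_i})$. It accepts tests using these estimates, and outputs the sign of the estimated $V_{t_i}$ for the first accepted test. If this is undefined, it outputs an arbitrary point.

If $\|g(u)-\bar g(u)\|\le\delta\le1/(2S)$, every estimate has error at most $4S^2\delta$. We have $\mathbb E_\nu S=m+1$, so $S\le16(m+1)/\varepsilon$ except with probability $\varepsilon/16$. For a sufficiently small $\eta=1/\mathrm{poly}(d/\varepsilon)$, Markov's inequality then makes all errors at most $\varepsilon/(8m)$, except with probability $\varepsilon/8$.

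On this event, the acceptance decisions can be coupled with those of the ideal sampler, except with a further probability $\varepsilon/8$. The outputs then agree whenever the ideal sampler does not fail. Replacing the failure symbol by any point cannot increase the distance to $P$. By Lemma E.1, the total variation error is at most $\varepsilon/2$.

Converting $w$ back to a grid point and adding $\mathcal N(0,\gamma^2I_d)$ noise completes the proof. ∎
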